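# Lower Bounds for MaxMinDegree Arborescence with Large Optimum

Claude

*Autonomous unpublished manuscript*

MaxMinDegree Arborescence is a central special case of MaxMin allocation of indivisible goods. It admits a constant-factor approximation in quasipolynomial time, and we ask how small the constant can be when the optimum $M$ is large. The known factor 2 hardness only separates $M=2$ from $M=1$. For large $M$, the best previous NP-hardness factor is $\sqrt{e/(e-1)}\approx1.258$.

We prove NP-hardness of every factor below a constant $\alpha_\infty\approx1.726$, on instances with one source, constant depth and polynomially large optimum. For each fixed depth we also find the exact threshold, for randomized algorithms, on the class produced by our reduction. In this class the non-sink vertices form a tree, different branches have small overlap, and the optimum is large.

We then give larger, unconditional bounds for two relaxations. At each fixed depth $h\ge2$, an integrality gap arbitrarily close to $1+\cos(\pi/(h+1))$ survives $\Omega(M)$ rounds of Sherali-Adams, which is polynomially many rounds. With several sources, the path LP behind the known algorithms has gap larger than 2. Its gap is at least 3 for $M=3$, and at least $3-\sqrt{2/3}\approx2.18$ in the limit of large $M$.

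Key Words and Phrases: Fair allocation, hardness of approximation, integrality gap, maximum coverage, Sherali-Adams hierarchy

## 1. INTRODUCTION

An instance of MaxMinDegree Arborescence is a directed graph on $N$ vertices. We must grow vertex-disjoint arborescences, one from each source, so that every chosen vertex other than a sink has at least $M$ children. The goal is to maximize $M$.

Bateni, Charikar and Guruswami [2009] extracted this problem from MaxMin Allocation, also called the Santa Claus problem, with utilities in $\{0,1,\infty\}$. A player who loses her only large item needs $M$ small ones, and these may in turn be the large items of other players.

Their algorithm is designed for large $M$. Their hardness proof concerns $M=2$, and would be consistent with an algorithm that always finds degree $\mathrm{OPT}-1$. Here we study the multiplicative loss that remains as $M$ grows.

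### 1.1 Previous work

Bateni et al. [2009] obtain a polylogarithmic approximation in quasipolynomial time by rounding a path relaxation, AR-LP, whose constraints they also derive from the Sherali-Adams hierarchy. They propose the problem as a target for better hardness results and ask about the integrality gap of the hierarchy. Chakrabarty et al. [2009] achieve a similar guarantee for general MaxMin Allocation.

Bamas and Rohwedder [2023] lower the ratio for arborescences to $\mathrm{poly}(\log\log N)$. Li [2026] makes it constant by rounding an AR-LP solution of value $M$ to degree at least $M/2^{17}-1$. This takes expected time $N^{O(\log N)}$ in general, and expected polynomial time at constant depth.

Superconstant lower bounds are known when there is not enough time, or there are not enough rounds, to examine whole paths. Azar et al. [2026] exclude a polylogarithmic ratio in polynomial time under the Almost-Exponential Time Hypothesis. Bamas [2024] constructs a polynomial gap at depth three for one round of Sherali-Adams. Neither result constrains the constant achievable once all paths are available.

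For that constant we know of two bounds. One is the factor 2 at $M=2$ [Bateni et al. 2009, Theorem 4.2]. The other, and the only one not confined to small optima, is the factor $\sqrt{e/(e-1)}$ at depth two [Bamas and Rohwedder 2023].

### 1.2 Contributions

**Hardness.** Let $f_1(\mu)=1$ and $f_{j+1}(\mu)=1-\exp(-\mu f_j(\mu))$. For $h\ge2$, let $\lambda_h\in(0,1)$ solve $f_h(\lambda)=\lambda^h$, and put $\alpha_h=1/\lambda_h$. We show that every ratio below $\alpha_h$ is NP-hard at depth $h$, with one source and $M=\Omega(N^{1/h})$ (Theorem 3.3). The result extends to MaxMin Allocation with utilities in $\{0,1,\infty\}$ and large optimum. From depth four on, the factor exceeds the $e/(e-1)$ of maximum coverage.

The reduction composes a coverage instance with itself. Recursive composition of this kind is due to Halperin and Krauthgamer [2003]. Bamas and Rohwedder [2023] adapted the related group Steiner gap instance to arborescences, and observed that discarding half the children of each vertex appears to undo the amplification. We determine how much amplification survives when the algorithm may discard children.

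**A matching algorithm.** In the hard instances the non-sink vertices form a tree, and different branches have small overlap (Definition 2.2). On instances with these two properties, fixed depth $h$ and large optimum, a randomized polynomial-time algorithm achieves every ratio above $\alpha_h$ (Theorem 4.2). So $\alpha_h$ is the exact threshold for this class.

**Integrality gaps.** Without the overlap condition, the relaxations lose more. At depth $h$, a gap arbitrarily close to $\beta_h=1+\cos(\pi/(h+1))$ survives $\Omega(M)=N^{\Omega(1/h)}$ rounds of Sherali-Adams (Theorem 5.3). The table lists truncated values.

| Depth $h$ | 2 | 3 | 4 | $h\to\infty$ |
|---|---|---|---|---|
| Previous NP-hardness for large $M$ | 1.257 | 1.257 | 1.257 | 1.257 |
| NP-hardness $\alpha_h$ | 1.399 | 1.566 | 1.643 | 1.726 |
| Sherali-Adams gap $\beta_h$ | 1.5 | 1.707 | 1.809 | 2 |

With several sources, AR-LP has gap at least 3 for $M=3$, and asymptotically at least $3-\sqrt{2/3}$ for large $M$ (Section 6). Hence no analysis against this LP can match the factor 2 hardness. For the edge-weighted LP of Li [2026], the asymptotic bound becomes $1+\sqrt2$, even when all weights are $o(M)$.

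Our NP-hardness factors are below 2. They improve what is known for large optima, and do not improve the worst-case factor at $M=2$.

### 1.3 Organization

Section 2 defines the instances, relaxations and constants. Section 3 proves the hardness result, and Section 4 gives the matching algorithm. Section 5 constructs the Sherali-Adams gap. Section 6 adds sources to that construction to take the gap of AR-LP above 2. Section 7 lists open questions.

## 2. PRELIMINARIES

A *source* is a vertex without incoming edges, and a *sink* is a vertex without outgoing edges. Constants in asymptotic notation may depend on the depth and the accuracy parameters.

*Definition 2.1.* For real $m>0$, an *$m$-pyramid* of $G$ is a collection of vertex-disjoint arborescences, one rooted at each source, in which every vertex that is not a sink of $G$ has at least $m$ children. The largest integer $m$ for which one exists is $\mathrm{OPT}(G)$.

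*Definition 2.2.* A graph belongs to TreeLike($h$) if its vertices have heights in $\{0,\dots,h\}$ such that

1. every edge lowers the height by one;
2. the sinks are exactly the vertices of height 0;
3. there is exactly one source, and it has height $h$; and
4. every other non-sink vertex has in-degree one.

Take a vertex $g$ of height 1 and a non-sink vertex $w$ off the path from the source to $g$. Count the out-neighbors of $g$ that are reachable from $w$. The *overlap* of the graph is the maximum of this count over all such $g$ and $w$.

### 2.1 Two relaxations

Both relaxations come from [Bateni et al. 2009] and test a target value $M$. The basic LP has a variable $x_e\ge0$ for each edge.

$$
\begin{aligned}
x(\mathrm{out}(s))&=M &&\text{for every source } s, &&(1)\\
x(\mathrm{out}(v))&=M\,x(\mathrm{in}(v)) &&\text{for every other non-sink } v, &&(2)\\
x(\mathrm{in}(v))&\le 1 &&\text{for every vertex } v. &&(3)
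\end{aligned}
$$

To apply $t$ rounds of Sherali-Adams, multiply each constraint, including nonnegativity, by every product $\prod_{e\in I}x_e\prod_{e\in J}(1-x_e)$ with $|I|+|J|\le t$. Then replace each monomial by a variable indexed by its set of edges.

AR-LP has a variable $x_P\ge0$ for each simple path $P$ starting at a source. Paths of length zero have $x_P=1$. Write $P\preceq P'$ if $P$ is a prefix of $P'$.

$$
\begin{aligned}
\sum_{P'\succeq P,\ |P'|=|P|+1}x_{P'}&\ge M x_P &&\text{for } P \text{ not ending at a sink}, &&(4)\\
\sum_{P'\succeq P,\ P'\text{ ends at }v}x_{P'}&\le x_P &&\text{for all } P,v, &&(5)\\
\sum_{P\text{ ends at }v}x_P&\le1 &&\text{for all } v. &&(6)
\end{aligned}
$$

All our graphs are acyclic and have constant depth, so we include every path. Both relaxations are feasible for every integer $M\le\mathrm{OPT}(G)$.

### 2.2 The constants

Put $\phi(z)=(1-e^{-z})/z$, with $\phi(0)=1$. This function is decreasing. For $\mu\in(0,1]$ define

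$$
c_h(\mu)=\frac{f_h(\mu)}{\mu^{h-1}}=\prod_{j=1}^{h-1}\phi\big(\mu f_j(\mu)\big).
$$

Each $\mu f_j(\mu)$ increases with $\mu$, so $c_h$ is decreasing for $h\ge2$. Also $c_h(0^+)=1$ and $c_h(1)<1$. Hence $\lambda_h$ is well defined as the unique fixed point of $c_h$, and

$$
c_h(\mu)>\mu\ \text{ for }\mu<\lambda_h,\qquad f_h(\mu)<\mu^h\ \text{ for }\mu>\lambda_h. \tag{7}
$$

Since $c_{h+1}<c_h$, the ratios $\alpha_h$ increase. Let $\alpha_\infty$ be their limit.

Direct iteration gives $c_{11}(0.58)<0.58$. At $\mu=0.579$ it gives $c_{11}>0.5803$ and $f_{11}<0.0025$. Because $\phi(z)\ge1-z/2$ and $f_{j+1}\le\mu f_j$, all later factors have product above $0.998$. Thus $c_h(0.579)>0.579$ for every $h$, and $1.724<\alpha_\infty<1.728$.

## 3. HARDNESS OF TREELIKE INSTANCES

### 3.1 A coverage instance

A Label Cover instance is a bipartite graph $(V,W,E)$ with alphabets $\Sigma_V,\Sigma_W$ and a map $\rho_{vw}:\Sigma_V\to\Sigma_W$ on each edge. Labels $a$ for $v$ and $b$ for $w$ satisfy the edge if $\rho_{vw}(a)=b$. We write $\Gamma(\cdot)$ for neighborhoods.

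**Theorem 3.1 (Smooth Label Cover [Khot 2002; Raz 1998]).** *For every $\zeta>0$ there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from instances in which no labeling satisfies more than a $\zeta$ fraction of the edges. This holds for biregular graphs in which the vertices of $W$ have degree $D\ge1/\zeta$ and*

$$
\Pr_{w\in\Gamma(v)}[\rho_{vw}(a)=\rho_{vw}(a')]\le\zeta\qquad\text{for all } v\in V \text{ and } a\ne a'.
$$

Biregularity and the degree bound come from applying Khot's construction to the regular 3SAT-5 formulas of Feige [1998].

The next lemma uses Feige's partition systems. Soundness for a range of budgets already appears in [Feige et al. 2004]. We include a proof because we also need small intersections.

**Lemma 3.2.** *Fix $\epsilon\in(0,1/2]$. Consider a universe $U$ of size $Kd$ and a family $\mathcal S$ of $O(K)$ subsets of size $d$, any two of which share at most $\epsilon d$ elements. It is NP-hard to distinguish the following cases.*

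- *Yes: some $K$ members of $\mathcal S$ partition $U$.*
- *No: for every $\ell\ge0$, any $\ell$ members leave at least an $e^{-\ell/K}-\epsilon$ fraction of $U$ uncovered.*

*Proof.* Apply Theorem 3.1 with $\zeta=\epsilon^3$. Let $U$ consist of all pairs $(w,\omega)$ with $w\in W$ and $\omega:\Sigma_W\to\Gamma(w)$. For $v\in V$ and $a\in\Sigma_V$, let

$$
S(v,a)=\{(w,\omega): w\in\Gamma(v),\ \omega(\rho_{vw}(a))=v\}.
$$

By biregularity, each set has size $d=|U|/K$, where $K=|V|$.

Take a random $(w,\omega)\in S(v,a)$ and a pair $(v',a')\ne(v,a)$. Membership in $S(v',a')$ requires $w\in\Gamma(v')$. If the two labels project differently at $w$, membership has conditional probability $1/D$. If they project to the same label, membership forces $v'=v$, and smoothness bounds the probability of this case by $\zeta$. So the intersection has size at most $2\zeta d\le\epsilon d$.

If labels $(a_v),(b_w)$ satisfy all edges, then $(w,\omega)\in S(v,a_v)$ exactly when $v=\omega(b_w)$. This gives the Yes case.

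For the No case, fix $\ell$ sets. Let $\Lambda_v$ contain the labels $a$ for which $S(v,a)$ was chosen, and put $\xi=\ell/K$. We may assume $\xi\le1/\epsilon$, since otherwise the claim is trivial.

Let $z_{wb}$ be the fraction of $v\in\Gamma(w)$ with $b\in\rho_{vw}(\Lambda_v)$. Put $s_w=\sum_bz_{wb}$ and $z_w=\max_bz_{wb}$. Among the elements with first coordinate $w$, the uncovered fraction is $\prod_b(1-z_{wb})$. Replacing the factors one at a time gives

$$
e^{-s_w}-\prod_b(1-z_{wb})\le\sum_b\frac{z_{wb}^2}{2}\,e^{-(s_w-z_{wb})}\le\frac{z_w}{2}\,s_we^{1-s_w}\le z_w.
$$

Biregularity gives $\mathbf E_w[s_w]\le\xi$. By convexity, at least an $e^{-\xi}-\mathbf E_w[z_w]$ fraction of $U$ is uncovered.

Now give $w$ a label $b_w$ attaining $z_w$, and give $v$ a uniformly random label from $\Lambda_v$ if that set is nonempty. Call an edge a *hit* if $b_w\in\rho_{vw}(\Lambda_v)$. Hits form an $\mathbf E_w[z_w]$ fraction of the edges, and each is satisfied with probability at least $1/|\Lambda_v|$. Cauchy-Schwarz over a random edge yields

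$$
(\mathbf E_w[z_w])^2\le\mathbf E\!\left[\frac{\mathbf 1_{\rm hit}}{|\Lambda_v|}\right]\mathbf E\big[|\Lambda_v|\big]\le\zeta\xi\le\epsilon^2,
$$

where the quotient is zero on edges that are not hits. □

### 3.2 The composition

**Theorem 3.3.** *Fix $h\ge2$, $\lambda\in(\lambda_h,1)$ and $\delta>0$. Given an integer $M$ and a graph $G$ in TreeLike($h$) with $O(M^h)$ vertices and overlap at most $\delta M$, it is NP-hard to distinguish $\mathrm{OPT}(G)=M$ from $\mathrm{OPT}(G)<\lambda M$.*

*Proof.* By (7) and compactness, we can choose a positive $\epsilon\le\min(\delta,1/2)$ such that

$$
f_h(\mu)+(h-1)\epsilon<\mu^h\qquad\text{for all }\mu\in[\lambda,1]. \tag{8}
$$

Take $d^{h-1}$ disjoint copies of an instance from Lemma 3.2, and call the union $(U,\mathcal S)$. It has all the properties in the lemma with $M=Kd^{h-1}$ in place of $K$. For the No case, this follows from convexity of the exponential.

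The non-sink vertices of $G$ are the sequences $(S_1,\dots,S_i)$ of members of $\mathcal S$, for $0\le i\le h-1$. Each sequence of length below $h-1$ points to its one-term extensions. The sinks are the elements of $U^{h-1}\times[K]$, and $(S_1,\dots,S_{h-1})$ points to

$$
S_1\times\dots\times S_{h-1}\times[K].
$$

Sinks without incoming edges are omitted. The set $U^{h-1}\times[K]$ has $M^h$ elements, and there are $O(M^{h-1})$ other vertices. Each vertex of height 1 has exactly $M$ out-neighbors, so $\mathrm{OPT}(G)\le M$.

A sequence that is not a prefix of $(S_1,\dots,S_{h-1})$ has some term $S_i'\ne S_i$. Every sink that it reaches has its $i$th coordinate in $S_i'$. Hence the overlap is at most $\epsilon M$.

In the Yes case, take all sequences formed from the $M$ sets of a partition. The sets of sinks below the longest sequences are disjoint, so we obtain an $M$-pyramid.

For the No case, fix an integer $1\le m\le M$. Put $\mu=m/M$ and $f_j=f_j(\mu)$. A *$j$-tree* is a complete $m$-ary tree of depth $j-1$ whose non-root nodes carry members of $\mathcal S$. Its *footprint* is the union of the boxes $S_1\times\dots\times S_{j-1}\subseteq U^{j-1}$ read along its root-to-leaf paths. We use the following claim, which is proved afterwards.

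**Claim 3.4.** *In the No case, for every $n\ge0$, the footprints of any $n$ $j$-trees leave at least a $(1-f_j)^n-(j-1)\epsilon$ fraction of $U^{j-1}$ uncovered. Here $0^0=1$.*

Suppose that $G$ has an $m$-pyramid, and trim it to out-degree exactly $m$. Its non-sink vertices form one $h$-tree. Its $m^h$ distinct sinks lie in the product of that tree's footprint with $[K]$. The claim with $n=1$ gives $\mu^h\le f_h+(h-1)\epsilon$. By (8), $\mu<\lambda$. □

*Proof of Claim 3.4.* We use induction on $j$. For $j=1$, the space $U^0$ is a single point, which is covered exactly when $n>0$.

Consider $n$ trees with index $j+1$. Their roots have $nm$ children in total. Each child carries a set and is the root of a $j$-tree. For $u\in U$, let $n(u)$ count the children whose set contains $u$. By induction, the uncovered fraction of $\{u\}\times U^{j-1}$ is at least

$$
(1-f_j)^{n(u)}-(j-1)\epsilon.
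$$

To average this over $u$, keep each of the $nm$ children independently with probability $f_j$, and let $\ell$ be the number kept. Then $(1-f_j)^{n(u)}$ is the probability that no kept set contains $u$. Repeated sets add no coverage, so the No case and convexity give

$$
\mathbf E_u\big[(1-f_j)^{n(u)}\big]\ge\mathbf E\big[e^{-\ell/M}\big]-\epsilon\ge e^{-n\mu f_j}-\epsilon=(1-f_{j+1})^n-\epsilon.\qquad\square
$$

The claim is stated for every $n$ because different subtrees can coordinate their choices. It shows that coordination gains almost nothing over independent choice. Barman et al. [2021] prove related Poisson bounds for a single level of coverage.

**Corollary 3.5.** *Let $\alpha<\alpha_\infty$. Unless P = NP, no polynomial-time algorithm always finds a solution of value $\mathrm{OPT}/\alpha-o(\mathrm{OPT})$, even with one source and constant depth. The same guarantee is impossible in quasipolynomial time unless NP has quasipolynomial-time algorithms. Both impossibility statements also hold for MaxMin Allocation with utilities in $\{0,1,\infty\}$, even if each item interests at most three players.*

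*Proof.* Choose $h$ and $\lambda$ with $\lambda_h<\lambda<1/\alpha$, and apply Theorem 3.3. The additive term is negligible because $M=\Omega(N^{1/h})$.

For allocation, create a player for each non-sink vertex and an item for each non-source vertex. A player values her own item at $\infty$ and the items of her out-neighbors at 1. Pyramids correspond to allocations of the same value [Bateni et al. 2009, Lemma 4.6]. The degree reduction in [Bateni et al. 2009, Theorem 2.4] preserves both the optimum and the set of utilities. □

## 4. INSTANCES WITH SMALL OVERLAP

We select vertices as in the TreeRound procedure of Bateni et al. [2009], with every probability damped by a factor $\mu$. Conflicts over a sink are then settled by a tournament that runs up the tree. Each match uses fair contention resolution, due to Feige and Vondrák [2010]. The short proof below follows Lee and Singla [2018].

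**Lemma 4.1.** *Suppose that contestants make requests independently, with known probabilities $q_i$ whose sum $q$ is at most $b$. There is an efficient randomized rule that picks at most one requester, so that each contestant, conditioned on requesting, wins with probability exactly $\phi(b)$.*

*Proof.* Contestant $i$ draws a uniform time $t_i\in[0,1]$. If she requests, she becomes eligible with probability $e^{-q_it_i}$. She is thus eligible with a time below $t$ with probability $1-e^{-q_it}$.

Pick the earliest eligible contestant. A requester is picked with probability $\int_0^1e^{-qt}\,dt=\phi(q)$. Confirm her as the winner with probability $\phi(b)/\phi(q)$. □

**Theorem 4.2.** *Fix $h\ge2$ and $\lambda\in(0,\lambda_h)$. There are $\delta>0$ and a randomized polynomial-time algorithm with the following guarantee. Let $M\ge1/\delta$ be an integer, and let $G$ be in TreeLike($h$) with overlap at most $\delta M$. If AR-LP is feasible at $M$, and in particular if $\mathrm{OPT}(G)\ge M$, the algorithm finds a $\lambda M$-pyramid with probability at least $1/2$.*

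### 4.1 The algorithm

Fix $\mu\in(\lambda,\lambda_h)$ and write $f_j=f_j(\mu)$. Solve AR-LP. Going down from the source and scaling all strict extensions of each path, we can make (4) tight without violating any constraint.

For a non-sink vertex $v$, let $x_v$ be the variable of the unique path to $v$. Discard vertices with $x_v=0$. For a non-sink child $w$ of $v$, put $r_w=x_w/x_v$. For a sink $u$, let $y_v(u)$ be the total value of the paths through $v$ to $u$, divided by $x_v$.

Constraint (5) gives $r_w\le1$ and $y_v(u)\le1$. If $v$ has height at least 2, then summing over its children gives

$$
\sum_wr_w=M,\qquad\sum_wr_wy_w(u)=y_v(u).
$$

If $g$ has height 1, then $\sum_uy_g(u)=M$.

> **Algorithm Tournament**
>
> 1. Switch on each non-sink, non-source vertex $w$ independently with probability $\mu r_w$. A non-sink vertex is *selected* if all non-source vertices on its path, including itself, are on.
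> 2. For each sink $u$, use fresh coins to do the following.
>    - (a) Each vertex $g$ of height 1 *holds* $u$ independently with probability $y_g(u)$, whether or not $g$ is on.
>    - (b) For $j=1,\dots,h-1$ and each $v$ of height $j+1$, the children of $v$ that are on and hold $u$ make requests. Apply Lemma 4.1 with $b=\mu f_j$. If some child wins, then $v$ holds $u$.
>    - (c) If the source holds $u$, follow the winners down to height 1 and *award* $u$ to the vertex reached.
> 3. A selected vertex of height 1 is *good* if it is awarded at least $\lambda M$ sinks. A higher selected vertex is *good* if it has at least $\lambda M$ good children.
> 4. If the source is good, output the tree of good vertices containing it, together with the sinks awarded to them.

Each sink is awarded at most once, so any output is a $\lambda M$-pyramid. We treat the coins as exact; polynomially many bits of precision suffice.

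### 4.2 The analysis

**Lemma 4.3.** *Let $g$ have height 1, and let $Z$ be the number of sinks awarded to it. Conditioned on $g$ being selected,*

$$
\mathbf E[Z]=c_h(\mu)M\qquad\text{and}\qquad\mathrm{Var}[Z]\le M+h^2\delta M^2.
$$

*Proof.* Whether a vertex $w$ holds $u$ depends only on the switches strictly below $w$ and on the tournament coins at or below $w$. We first show that this event has probability $f_jy_w(u)$, where $j$ is the height of $w$.

This is true for $j=1$. If it is true for $j$, the children of a vertex $v$ of height $j+1$ request independently with probabilities $\mu r_wf_jy_w(u)$. These sum to $\mu f_jy_v(u)\le\mu f_j$, so Lemma 4.1 applies. Then $v$ holds $u$ with probability

$$
\mu f_jy_v(u)\,\phi(\mu f_j)=f_{j+1}y_v(u).
$$

Now condition on the switches of the path to $g$ being on. Given that a vertex of this path requests, its winning depends only on its siblings' requests and its parent's coins. So $u$ is awarded to $g$ with probability $y_g(u)\prod_{j<h}\phi(\mu f_j)$. Summing over $u$ gives the mean.

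For the variance we use the Efron-Stein inequality [Steele 1986]. If $Z$ is a function of independent variables and $Z^{(i)}$ results from resampling the $i$th one, then $\mathrm{Var}[Z]\le\frac12\sum_i\mathbf E[(Z-Z^{(i)})^2]$. Draw all coins in advance. Our variables are the switches off the path to $g$ and, for each sink, the whole collection of its tournament coins.

Resampling the coins of $u$ changes $Z$ by at most one, and only if $g$ holds $u$ in one of the two runs. These variables contribute at most $\sum_uy_g(u)=M$.

Consider the switch of a vertex $w$ off the path, and let $a$ be its lowest ancestor on the path. Resampling changes the switch with probability at most $2r_w$. The change matters only if every vertex strictly between $a$ and $w$ is on. Even then, it affects only the sinks held by both $g$ and $w$.

Let $I_w$ count those sinks. The overlap bound gives $I_w\le\delta M$, and independence gives $\mathbf E[I_w]\le\sum_uy_g(u)y_w(u)$. Moreover, $I_w$ is independent of the switches of $w$ and its ancestors. The contribution of $w$ is therefore at most

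$$
\frac{x_w}{x_a}\,\mathbf E[I_w^2]\le\delta M\sum_uy_g(u)\,\frac{x_w}{x_a}\,y_w(u).
$$

For fixed $a$ and a fixed height of $w$, we have $\sum_w(x_w/x_a)y_w(u)\le y_a(u)\le1$. There are at most $h^2$ such choices, and each contributes at most $\delta M^2$. □

*Proof of Theorem 4.2.* Put $\gamma=(\mu-\lambda)/2$. Let $\theta_j$ be the largest probability that a vertex of height $j$ is not good, conditioned on its being selected. By (7), $c_h(\mu)>\mu$. Lemma 4.3 and Chebyshev's inequality give

$$
\theta_1\le\frac{1/M+h^2\delta}{4\gamma^2}.
$$

Condition on a vertex of height $j+1\ge2$ being selected. Its number of selected children has mean $\mu M$ and variance at most $M$. The expected number of selected children that are not good is at most $\theta_jM$. The vertex is good unless the first number is below $(\mu-\gamma)M$ or the second is above $\gamma M$. Hence

$$
\theta_{j+1}\le\frac1{\gamma^2M}+\frac{\theta_j}{\gamma}.
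$$

Since $1/M\le\delta$, we get $\theta_h=O(\delta)$, with a constant that depends only on $h$ and $\gamma$. Choose $\delta$ so that $\theta_h\le1/3$. □

## 5. LIMITS OF THE SHERALI-ADAMS HIERARCHY

Our gap instances have large overlaps. Their vertices are grouped into nested *cells*. Any two vertices of a cell share so much that a pyramid of large degree can use only one of them. The relaxation nevertheless places more than one unit in a cell, and the excess grows from level to level. Chan and Lau [2012] exploit a similar weakness of Sherali-Adams on intersecting families in hypergraph matching.

### 5.1 Cell graphs

**Lemma 5.1.** *For rational $p\in(0,1)$ and $\sigma>0$, there are integers $r$ and $n_0$ with the following property. For every multiple $n$ of $n_0$, there is a family of $r$ subsets of $[n]$ such that*

1. *each member has size $pn$;*
2. *each point lies in exactly $pr$ members; and*
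3. *for $s\le3$, any $s$ members, possibly repeated, cover at most $(1-(1-p)^s+\sigma)n$ points.*

*Proof.* Take $r$ large with $pr$ integral. Split $[n]$ into equal parts indexed by the $pr$-subsets of $[r]$. Let the $i$th member be the union of the parts whose index contains $i$. The first two properties are immediate. The fraction of points outside $s$ distinct members is $\binom{r-s}{pr}/\binom r{pr}$, which tends to $(1-p)^s$ as $r$ grows. □

Fix rationals $p_1,\dots,p_{h-1}\in(0,1)$ and set $p_0=p_h=1$. For a large, suitably divisible integer $L$, put

$$
a_j=p_{j-1}L,\qquad n_j=a_j/p_j\qquad(1\le j\le h).
$$

The product of the $n_i$ telescopes, so

$$
a_j\prod_{i<j}n_i=L^j. \tag{9}
$$

Form a tree of cells with one cell of height $h$, in which every cell of height $j\ge1$ has $n_j$ subcells of height $j-1$. For $1\le j<h$, let $\mathcal F_j$ be the family from Lemma 5.1 with $p=p_j$ and $n=n_j$. In each cell of height $j$, we view its members as sets of $a_j$ subcells.

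For an integer $M\le L$, define the *cell graph* as follows. Its sinks are the cells of height 0. Each non-sink vertex $v$ lies in a cell of its own height and carries a set $A(v)$ of subcells of that cell.

- The *top vertex* lies in the cell of height $h$ and carries all $n_h=a_h$ subcells.
- A vertex $v$ of height $j\ge2$ has a new child for every triple $(i,Q,A)\in[M]\times A(v)\times\mathcal F_{j-1}$. This child has *index* $i$, lies in $Q$ and carries $A$.
- A vertex $v$ of height 1 points to the $L$ sinks in $A(v)$.

The graph is in TreeLike($h$) and has $O(L^{2h-2})$ vertices. Choosing one child in each available subcell shows that its optimum is at least $\min_ja_j=\Omega(L)$.

**Lemma 5.2.** *Let $k\in\{0,1\}$ and $\lambda>0$, and suppose that*

$$
p_{j-1}(2-p_j)<2\lambda\quad(k<j<h),\qquad p_{h-1}<\lambda. \tag{10}
$$

*If $\sigma$ is small enough, no arborescence rooted at the top vertex has both of the following properties:*

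1. *each of its vertices of height above $k$ has at least $\lambda L$ children;*
2. *each cell of height $k$ contains at most one of its vertices of height $k$.*

For $k=0$ the second property is automatic, since each such cell is a single sink.

*Proof.* Suppose that such an arborescence exists. We show by induction that the second property holds at every height $j$ with $k\le j<h$.

Suppose that two vertices $v,v'$ of height $j>k$ share a cell. Together they have at least $2\lambda L$ children. By induction, these lie in distinct subcells of $A(v)\cup A(v')$. But for small $\sigma$,

$$
|A(v)\cup A(v')|\le(2p_j-p_j^2+\sigma)n_j=\Big(p_{j-1}(2-p_j)+\frac{\sigma p_{j-1}}{p_j}\Big)L<2\lambda L.
$$

This completes the induction. The top vertex thus has at most $n_h=p_{h-1}L<\lambda L$ children, a contradiction. □

### 5.2 The gap

**Theorem 5.3.** *Fix $h\ge2$ and $\epsilon\in(0,1)$, and let $\beta_h=1+\cos(\pi/(h+1))$. For infinitely many $M$, there is a graph $G$ in TreeLike($h$) with $O(M^{2h-2})$ vertices such that*

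$$
\Omega(M)\le\mathrm{OPT}(G)\le\frac{M}{\beta_h-\epsilon},
$$

*while the basic LP at value $M$ remains feasible after $\Omega(M)$ rounds of Sherali-Adams.*

*Proof.* Let $\theta=\pi/(2h+2)$. For $0\le j<h$, consider the numbers

$$
p_j=\frac{\cos((j+1)\theta)}{\cos\theta\,\cos(j\theta)}=1-\tan\theta\,\tan(j\theta).
$$

Then $p_0=1$, and the others lie in $(0,1)$. Since $2-p_j=\cos((j-1)\theta)/(\cos\theta\cos(j\theta))$, we have

$$
p_{j-1}(2-p_j)=\frac1{\cos^2\theta}=\frac2{\beta_h},\qquad p_{h-1}=\frac{\sin\theta}{\cos\theta\,\sin2\theta}=\frac1{\beta_h}.
$$

Choose $\lambda>1/\beta_h$ and a rational $\eta\in(0,1)$ with $(1-\eta)/\lambda\ge\beta_h-\epsilon$. The inequalities (10) with $k=0$ hold strictly, so they still hold when $p_1,\dots,p_{h-1}$ are replaced by nearby rationals. Let $G$ be the resulting cell graph with $M=(1-\eta)L$. Lemma 5.2 gives $\mathrm{OPT}(G)<\lambda L$.

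It remains to construct a solution for $t=\lfloor\eta\min_ja_j\rfloor$ rounds.

*Local distributions.* The *address* of a non-sink vertex is the string of indices on its path from the top. Let $T$ be a prefix-closed set of addresses, containing the empty one, in which each address has at most $t+1$ one-term extensions. Map $T$ randomly into $G$ as follows.

- The empty address goes to the top vertex.
- Suppose that $\tau$ goes to a vertex $v$ of height $j\ge2$. Its extensions $\tau i\in T$ receive distinct subcells $Q\in A(v)$ through a uniformly random injection. This is possible because $t+1\le a_j$. Each also receives an independent uniform $A\in\mathcal F_{j-1}$, and goes to the child $(i,Q,A)$.
- If $\tau$ goes to a vertex $v$ of height 1, it picks a uniformly random $M$-subset of $A(v)$.

Distinct addresses always go to distinct cells. The distributions are consistent under restriction of $T$, because a restriction of a uniform injection is uniform.

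An edge into a non-sink vertex is *used* if that vertex is the image of its address. An edge $(v,u)$ into a sink is *used* if $v$ is the image of its address and picks $u$. Each edge is thus decided by one address and its prefixes. To each set of at most $t+1$ edges, assign the probability that all of them are used.

*Reduction to the basic LP.* Fix a multiplier involving at most $t$ edges. Let $T$ consist of the empty address and all prefixes of the addresses of these edges. The multiplier is the indicator of a set of outcomes $\omega$ on $T$.

For an outcome $\omega$ of positive probability, let $z_e$ be the probability that $e$ is used, conditioned on $\omega$. It is computed after adding the address of $e$ and its prefixes to $T$. Each lifted constraint is a nonnegative combination, over $\omega$, of the corresponding basic constraint evaluated at $z$. So it suffices to verify (1)–(3) for $z$.

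*Non-sink vertices.* Let $v$ have address $\tau$, and let $\chi$ be the conditional probability that $\tau$ goes to $v$. For the source, $\chi=1$. Otherwise the in-flow of $v$ is $\chi\le1$.

If $v$ has height at least 2, then for each $i\in[M]$ its edges to children of index $i$ have total value $\chi$. If $v$ has height 1, it picks exactly $M$ sinks whenever it is the image of $\tau$. In both cases its out-flow is $M\chi$.

*Sinks.* Fix a sink $u$. Among the cells above $u$, let $Q$ be the lowest to which $\omega$ sends an address $\tau\in T$, and let $j$ be its height. Distinct addresses go to distinct cells, so only $\tau$ and its extensions can pick $u$. If $j=1$, the in-flow of $u$ is therefore 0 or 1.

Suppose that $j\ge2$. By the choice of $Q$, no extension $\tau i\in T$ goes to the subcell above $u$. An extension $\tau i\notin T$ goes there with probability at most $1/(a_j-t)$.

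Below such an extension nothing is conditioned. By the second property in Lemma 5.1, each further step from height $l\ge2$ enters a given subcell with probability $p_l/a_l=1/n_l$. At height 1, a given sink of the cell is picked with probability $M/n_1$. There are at most $M^{j-1}$ relevant addresses of height 1. By (9), the in-flow of $u$ is at most

$$
\frac{M^j}{(a_j-t)\prod_{l<j}n_l}=\frac{a_j}{a_j-t}\Big(\frac ML\Big)^j\le(1-\eta)^{j-1}\le1.\qquad\square
$$

## 6. AR-LP WITH SEVERAL SOURCES

When AR-LP conditions on a path, it does not account for what the other sources need. We exploit this by adding sources, called *guards*, that compete for the sinks. We then take many copies, so that each copy carries little flow and the guards remain fractionally satisfied. Dilution by copies is the device behind the configuration LP gaps in [Bansal and Sviridenko 2006] and [Bateni et al. 2009, Lemma 4.1].

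*Example 6.1.* A gadget has a vertex $v$ with three children $g_1,g_2,g_3$. Each $g_i$ points to its own triple $T_i$ of sinks. There is one more sink $z$, and for each $i$ a guard pointing to $T_i\cup\{z\}$. Take 27 gadgets, and add a source $s$ pointing to every copy of $v$.

Give value $1/9$ to each path of positive length from $s$. Each guard puts $8/9$ on every sink of its triple and $1/3$ on $z$. This satisfies AR-LP with $M=3$.

A 2-pyramid would contain some $v$ and two of its children, each of which takes at least two sinks from its triple. The two corresponding guards would then both need $z$. So $\mathrm{OPT}=1$, and the gap is 3.

This example depends on rounding at $M=3$. Cell graphs keep the gap above 2 as $M$ grows.

**Theorem 6.2.** *Fix $\epsilon>0$. For infinitely many $M$, there is an acyclic graph $G$ of constant depth, with several sources, such that AR-LP is feasible at $M$, $\mathrm{OPT}(G)=\Omega(M)$, and*

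$$
\frac M{\mathrm{OPT}(G)}\ge3-\sqrt{2/3}-\epsilon.
$$

*Proof.* Let $p^*=(6-\sqrt6)/5$ and $\lambda^*=(9+\sqrt6)/25$. Direct calculation gives

$$
3-3p^*+(p^*)^2=3\lambda^*,\qquad p^*(2-p^*)=2\lambda^*,\qquad 1/\lambda^*=3-\sqrt{2/3}.
$$

Choose $\lambda\in(\lambda^*,1/2)$ and a rational $\eta\in(0,1/2)$ with $(1-\eta)/\lambda\ge1/\lambda^*-\epsilon$. Then choose a rational $p_1$ near $p^*$ and a rational $\gamma\in(0,\lambda)$ such that

$$
3-3p_1+p_1^2<3\lambda,\qquad p_1(2-p_1)+\gamma<2\lambda. \tag{11}
$$

Set $p_j=p_{j-1}-\gamma$ for $j=2,3,\dots$ until the value first falls below $\lambda$, and call that index $h-1$. The function $p(2-p)$ increases on $[0,1]$, so

$$
p_{j-1}(2-p_j)\le p_1(2-p_1)+\gamma<2\lambda\qquad(1<j<h).
$$

Thus (10) holds with $k=1$.

Put $M=(1-\eta)L$, and take $R=\lceil M/\eta\rceil$ disjoint copies of the cell graph. Add a source $s$ pointing to their top vertices. For every cell of height 1 in every copy, add a guard pointing to the $L$ sinks of one member of $\mathcal F_1$.

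*The fractional solution.* Give each edge out of $s$ the value $M/R\le\eta$. When a path is extended from a vertex of height $j\ge2$, multiply its value by $1/(a_j|\mathcal F_{j-1}|)$. When it is extended to a sink, multiply by $M/L$. Give each edge out of a guard the value $M/L$. Then (4) holds with equality.

A non-sink vertex is reached by only one path, and all multipliers are at most one. So (5) and (6) hold at such vertices. Relative to the path ending at a vertex of height $j$, the flow into any sink is at most

$$
\frac M{a_j}\prod_{l<j}\frac M{n_l}=\Big(\frac ML\Big)^j\le1.
$$

A sink therefore receives at most $\eta$ from $s$, and at most $1-\eta$ from a guard. This proves (5) and (6) at the sinks.

*The integral optimum.* Suppose that a $\lambda L$-pyramid contains two vertices of height 1 from the same cell of a copy. Together with the guard of that cell, they need $3\lambda L$ distinct sinks from three members of $\mathcal F_1$. By Lemma 5.1 and (11), for small $\sigma$ those members cover at most

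$$
\big(1-(1-p_1)^3+\sigma\big)\frac L{p_1}=\Big(3-3p_1+p_1^2+\frac\sigma{p_1}\Big)L<3\lambda L
$$

sinks. So each such cell contains at most one vertex of the pyramid, apart from its guard.

By Lemma 5.2, the pyramid contains no top vertex, which leaves $s$ without children. Hence $\mathrm{OPT}(G)<\lambda L$.

Conversely, use at most one vertex in each cell. A vertex of height 1 and its guard can each take $\lfloor L/2\rfloor$ sinks, so $\mathrm{OPT}(G)=\Omega(L)$. □

Li [2026] also allows edge weights. The degree of a vertex is then the total weight of its chosen outgoing edges, and each term on the left of (4) is multiplied by the weight of its last edge.

**Corollary 6.3.** *For every $\epsilon>0$, the weighted AR-LP has gap at least $1+\sqrt2-\epsilon$ on instances of constant depth, with several sources, in which every weight is $o(M)$.*

*Proof.* Modify the preceding construction as follows. Remove the guards, and replace each sink by a block of $b=\lceil\sqrt L\rceil$ sinks. Replace each edge into the old sink by $b$ edges of weight $1/b$. Give each block its own guard, whose $b$ edges have weight $L/b$. All other edges have weight one. The same multipliers give a feasible solution at $M$.

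In a solution of value $\lambda L$, each guard takes at least a $\lambda$ fraction of its block. Two vertices of height 1 in one cell can therefore collect weight at most $(1-\lambda)(2-p_1+\sigma/p_1)L$ together. So the first inequality of (11) can be replaced by

$$
(1-\lambda)(2-p_1)<2\lambda.
$$

At $\lambda=\sqrt2-1$ and $p_1=2-\sqrt2$, both $(1-\lambda)(2-p_1)$ and $p_1(2-p_1)$ equal $2\lambda$. For every slightly larger $\lambda$, we can thus choose rational $p_1$ and $\gamma$ satisfying the two required inequalities. The rest of the proof is unchanged. □

## 7. CONCLUDING REMARKS

For large optima, the best ratio achievable in quasipolynomial time lies between $\alpha_\infty\approx1.726$ and the constant of Li [2026], unless NP has randomized quasipolynomial-time algorithms. We have matched the lower bounds only for TreeLike instances of fixed depth and small overlap.

We do not know whether the overlap condition can be removed. Theorem 5.3 shows that this cannot be done by comparison with the Sherali-Adams value at any polylogarithmic number of rounds. The cell graphs are defeated by clique constraints, so semidefinite relaxations are a natural next candidate.

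The exact asymptotic gaps of the two relaxations are also open. In particular, the guards of Section 6 rely on AR-LP not conditioning across sources, and we do not know whether a gap above 2 survives polynomially many rounds of Sherali-Adams.
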